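# Win-Win Side Payments in a Non-neutral Network: Rigidity and Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altman, Legout and Xu showed that, with linear demand, a side payment from a subscription-funded content provider (CP) to an Internet service provider (ISP) moves both utilities and the quality of service (QoS) in the same direction. All three improve if $\rho+\delta<1$, where $\rho$ is the users' relative price sensitivity and $\delta$ is the tax rate. We ask how far this rule extends to other smooth demands, at interior equilibria. For demands defined at all real prices and analytic where positive, the three quantities break even together at every regular equilibrium if $\rho$ is constant, and at almost none otherwise. For demands that are log-concave in the prices and proportional to the QoS, we construct markets with $\rho+\delta<1$ at every price in which a side payment cuts both utilities to a fraction arbitrarily close to $4/e^2$. No larger loss is possible in this class under that condition. In the same class, multiplying $\rho$ by $(9+4\sqrt2)/7$ makes the condition sufficient for a small payment to improve all three quantities, and no smaller factor does.

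## I. Introduction

A neutral ISP bills only its own customers. A non-neutral ISP may also bill the CPs whose traffic it delivers, and this charge is called a *side payment*. The debate usually treats it as a transfer, from which the ISP expects to gain and the CP expects to lose.

Altman, Legout and Xu [1] found a market in which the two sides have nothing to dispute. The ISP sets a price $x$ and a QoS level $q$, the CP sets a price $y$, and the demand is

$$D=\max\{0,\;D_0-\alpha(x+\rho y)+\beta q\}.\tag{1}$$

At an interior equilibrium, a side payment taxed at rate $\delta$ improves both utilities and the QoS if $\rho+\delta<1$. It degrades all three if $\rho+\delta>1$, and it changes none of them if $\rho+\delta=1$. We call this the *win-win rule*.

The closest work on nonlinear demand is by Kesidis [2], [3], who treats convex and concave functions of the total price $x+y$, so that $\rho=1$. In Schmalensee's model of card payments [4], demand is a product of two factors, and the two sides can disagree about the fee. These results concern particular forms of demand. They do not identify the demands that obey the rule, or bound the error made by applying it to the others.

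Every demand has a local relative price sensitivity $\rho=D_y/D_x$, so the rule can be stated for any demand. We let $\rho$ vary with the prices and obtain the following results for interior equilibria.

- **Rigidity (Theorem 1).** Suppose that demand is defined at all real prices and is analytic where positive. Unless it has the form $h(x+\rho y,q)$, the three quantities break even together at almost no regular equilibrium. The reason is that the rule forces the graph of $1/D$ to be a flat surface.

The other three results concern demands that are log-concave in the prices, with the QoS either fixed or entering as a factor.

- **Tight loss (Theorem 2).** A payment that the rule endorses can hurt both providers. With tunable QoS they keep at least $4/e^2\approx0.54$ of their utilities, and the QoS keeps at least $2/e$ of its level. One family of markets approaches all three bounds.

- **Best repair (Theorem 3).** A small payment benefits the ISP whenever $\frac43\rho+\delta\le1$. With tunable QoS it improves all three quantities whenever $\frac{9+4\sqrt2}{7}\rho+\delta\le1$. Both factors are optimal. With fixed QoS, no factor protects the CP.

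- **A lower bound for each demand (Theorem 4).** Let $a,b>1$ and $ab<\sup\rho/\inf\rho$. After the prices are shifted and the CP's price is rescaled, an untaxed payment multiplies the ISP's utility by $a$ and divides the CP's by $b$. The bound on $ab$ is exact.

Section II sets up the model. Section III treats general demands and Section IV treats log-concave ones. Section V gives numerical examples, Section VI reviews related work, and Section VII concludes.

## II. Basic Model

We keep the subscription model of [1] and change the demand. We first define the utilities, and then state what the win-win rule requires.

### A. Revenue Models

Let $I\subseteq(0,\infty)$ be an open interval. A *demand* is a continuous function $D:\mathbb R^2\times I\to[0,\infty)$ that is nonincreasing in each price. We assume that it is $C^\infty$ on $\Omega=\{D>0\}$, with $D_x<0$ and $D_y<0$ there, and that for each $q$ some prices give positive demand. The function (1) is an example.

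The ISP chooses $x\ge0$ and $q\in I$, and the CP chooses $y\ge0$. Their utilities are

$$U_{isp}=(x-c_s)D-rq^2,\qquad U_{cp}=(y-c_c)D,$$

where $c_s,c_c\in\mathbb R$ are net unit costs and $r>0$. With bandwidth price $p^r$ and side payment $p^t$, the costs in [1] are

$$c_s=p^r-(1-\delta)p^t,\qquad c_c=p^t,\qquad r=p^r.\tag{2}$$

The *relative price sensitivity* is the function $\rho=D_y/D_x$ on $\Omega$. It is constant exactly when $D=h(x+\rho y,q)$ for some function $h$.

Two special models are built from a demand $d(x,y)$ that depends on the prices only. Put $\pi_s=(x-c_s)d$ and $\pi_c=(y-c_c)d$.

*1) Fixed QoS.* Here $D=d$, and we drop $q$ and its cost. Thus $U_{isp}=\pi_s$ and $U_{cp}=\pi_c$.

*2) Tunable QoS.* Here $D=q\,d$ and $I=(0,\infty)$. When $\pi_s>0$, the ISP's best QoS and the resulting utilities are

$$q=\frac{\pi_s}{2r},\qquad U_{isp}=\frac{\pi_s^2}{4r},\qquad U_{cp}=\frac{\pi_s\pi_c}{2r}.\tag{3}$$

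In both models the ISP's price maximizes $\pi_s$ and the CP's price maximizes $\pi_c$.

### B. Problem Formulation

**Definition 1.** A Nash equilibrium is *interior* if $x$, $y$ and $D$ are positive. It is *regular* if it belongs to a family of interior equilibria that depends smoothly on $(c_s,c_c,r)$ in an open set. A regular equilibrium is *normal* if, along this family, $\partial U_{isp}/\partial c_s<0$ and $\partial U_{cp}/\partial c_c<0$.

Equilibrium utilities are simplest in terms of the reciprocal demand $G=1/D$. Note that $\rho=G_y/G_x$.

**Lemma 1.** *At an interior equilibrium,*

$$c_s=x-\frac{G}{G_x},\qquad c_c=y-\frac{G}{G_y},\qquad r=-\frac{G_q}{2q\,G\,G_x},\tag{4}$$

$$U_{isp}=\frac1{G_x}-rq^2,\qquad U_{cp}=\frac1{G_y}.\tag{5}$$

**Proof:** The first-order conditions are $D+(x-c_s)D_x=0$, $D+(y-c_c)D_y=0$ and $(x-c_s)D_q=2rq$. Substituting $D=1/G$ gives (4), and (5) follows. ∎

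Let $\Psi(x,y,q)=(c_s,c_c,r)$ be the map defined by (4). Near a regular equilibrium, $\Psi$ is the inverse of the family in Definition 1. In particular, the points that are regular equilibria for some costs form an open subset of $\Omega$.

Either provider may be the payer. A small side payment with tax rate $\delta\in[0,1]$ keeps $r$ fixed. It moves $(c_s,c_c)$ in the direction $(-(1-\delta),1)$ if the CP pays, and in the direction $(1,-(1-\delta))$ if the ISP pays.

**Definition 2.** A regular equilibrium has a *common threshold* if the derivatives of $U_{isp}$, $U_{cp}$ and $q$ all vanish in one such direction. A direction causes a *conflict* if one of these derivatives is positive and another is negative.

A common threshold is the break-even case of the win-win rule. At a normal equilibrium, the rest of the rule cannot hold without it.

**Lemma 2.** *If a normal equilibrium has no common threshold, then for one of the two payers there is an interval of tax rates that cause a conflict.*

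**Proof:** Up to nonzero factors, the directions are $e_\theta=(\theta-1,\theta)$ with $0\le\theta\le1$. Suppose that none causes a conflict. By normality, $U_{isp}$ has a positive derivative along $e_0$, and $U_{cp}$ has a negative derivative along $e_1$. The sum of the three derivatives is therefore positive at $\theta=0$ and negative at $\theta=1$, so it vanishes somewhere. No two of its terms have opposite signs, so all three vanish there, contrary to the hypothesis. Hence some direction causes a conflict, and by continuity so do the nearby ones. ∎

## III. Price Competition with a General Demand

In this section, we determine when a common threshold exists. We then apply the result to a mixed population, and show that its hypotheses cannot simply be dropped.

### A. Properties of Price Competition

**Lemma 3.** *If a regular equilibrium has a common threshold, then there is a nonzero direction $\xi$ in the price plane such that, at the equilibrium,*

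$$\partial_\xi G_x=\partial_\xi G_y=\partial_\xi(G_q/G)=0.\tag{6}$$

**Proof:** Let $(\xi,\dot q)$ be the velocity of the equilibrium under the payment in question. It is nonzero, because the differential of $\Psi$ maps it to the velocity of the costs. Since $\dot q=0$, we have $\xi\ne0$. Differentiating (5) gives the first two equations. Differentiating the identity $G_q/G=-2rqG_x$, which holds along the family by (4), gives the third. ∎

We use the cylinder theorem of Hartman and Nirenberg [5] (see also [6, Sec. 5-8]): *a smooth, connected, complete surface in $\mathbb R^3$ with zero Gaussian curvature is a union of parallel straight lines.*

**Theorem 1.** *Let $D$ be a demand.*

*(i) A regular equilibrium at which $\nabla\rho=0$ has a common threshold. If it is normal, a small payment from the CP benefits both providers when $\rho+\delta<1$ and hurts both when $\rho+\delta>1$.*

*(ii) Suppose that $D$ is log-concave in $(x,y)$, or that $D=f(x,y)+\beta q$ on $\Omega$ with $\beta>0$. Then a regular equilibrium has a common threshold only if $\nabla\rho=0$ there.*

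*(iii) Suppose that $D$ is real-analytic on $\Omega$ and that $\rho$ is not constant. Then the regular equilibria with a common threshold lie in a subset of $\Omega$ of Lebesgue measure zero.*

**Proof:** Throughout, we use the identity

$$G_x\,\partial_j\rho=G_{jy}-\rho\,G_{jx},\qquad j\in\{x,y,q\}.\tag{7}$$

(i) By (7), the derivatives of $G$, $G_x$, $G_y$ and $G_q$ along $(-\rho,1,0)$ vanish at the equilibrium. By (4), the differential of $\Psi$ maps this vector to itself. By (5), the cost direction $(-\rho,1)$ then leaves both utilities and $q$ stationary. Up to a factor, this direction is a payment by the CP with $\delta=1-\rho$ if $\rho\le1$, and a payment by the ISP with $\delta=1-1/\rho$ otherwise.

With $r$ fixed, the differential of each utility is thus a multiple of $dc_s+\rho\,dc_c$. Normality makes both multiples negative. A payment by the CP changes $c_s+\rho c_c$ at the rate $\rho+\delta-1$, which proves the second claim.

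(ii) Take $\xi$ from Lemma 3. We claim that $\partial_\xi G=0$. In the additive case this follows from (6), since $G_q/G=-\beta G$. In the log-concave case, write $G=e^\varphi$ with $\varphi$ convex in the prices. Then (6) gives

$$0=\partial_\xi^2G=G\big((\partial_\xi\varphi)^2+\partial_\xi^2\varphi\big),$$

so $\partial_\xi\varphi=0$. In both cases $\xi$ is parallel to $(-\rho,1)$, and (6) gives $\partial_\xi G_j=0$ for $j=x,y,q$. By (7), $\nabla\rho=0$.

(iii) Each slice $\Omega_q=\{(x,y):D(x,y,q)>0\}$ is nonempty. It is connected, because any two of its points can be joined through their coordinatewise minimum. Since $\Omega$ is open and $I$ is an interval, $\Omega$ is connected.

Let $Z\subseteq\Omega$ be the set where the Jacobian of $(G_x,G_y,G_q/G)$ with respect to $(x,y)$ has rank at most one. By Lemma 3, $Z$ contains every regular equilibrium with a common threshold. It is the zero set of an analytic function, the sum of the squared $2\times2$ minors. Hence $Z$ has measure zero or $Z=\Omega$. We show that $Z=\Omega$ forces $\rho$ to be constant.

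Fix $q$. The graph of $G(\cdot,\cdot,q)$ is

$$S=\{(x,y,w)\in\mathbb R^3:\ w\,D(x,y,q)=1\}.$$

This smooth connected surface is closed in $\mathbb R^3$, so it is complete. Its curvature vanishes because $G_{xx}G_{yy}-G_{xy}^2=0$. By the cylinder theorem, $S$ is a union of parallel lines. These lines lie in the half-space $w>0$, so they are horizontal. Thus $G(\cdot,\cdot,q)$ is constant along one fixed direction, and $\rho=\rho(q)$ depends on $q$ only.

Now let $\xi=(-\rho(q),1)$. Then $\partial_\xi G=0$, and (7) gives $\partial_\xi G_x=0$ and $\partial_\xi G_q=\rho'(q)G_x$. The minor of $(G_x,G_q/G)$ in the basis $(\partial_x,\partial_\xi)$ therefore equals

$$G_{xx}\,\rho'(q)\,G_x/G,$$

and it must vanish. If $\rho'(q)\ne0$, then $G_{xx}=0$ on $\Omega_q$. But $\Omega_q$ contains a half-line on which $y$ is fixed and $x\to-\infty$. On this half-line $G$ would be affine with positive slope, so it would become negative. Hence $\rho'=0$ on $I$. ∎

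Among analytic demands, then, the linearity of (1) is not needed for a common threshold, but its constant $\rho$ is. By Lemma 2, any other analytic demand produces a conflict at almost every normal equilibrium. Part (ii) applies at a single equilibrium, such as the neutral one in [1].

### B. Case Study

**Mixed population:** Suppose that there are finitely many classes of users with logit demands,

$$D=\sum_j\frac{w_j}{1+e^{z_j}},\qquad z_j=\alpha_j(x+\rho_jy)-\beta_jq-v_j,$$

where $w_j,\alpha_j,\rho_j>0$. Then $\rho$ is the average of the $\rho_j$ with weights $w_j\alpha_je^{z_j}/(1+e^{z_j})^2$. Move to infinity along a line on which $q$ and $z_j$ are fixed. The weight of every class with $\rho_i\neq\rho_j$ tends to zero, so $\rho\to\rho_j$. Thus Theorem 1(iii) applies as soon as two classes have different sensitivities, although Theorem 1(i) applies to each class alone.

**An exceptional demand:** Consider tunable QoS with

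$$d=\frac{\max\{0,\,1-x-y\}}{(1+x)^2}\qquad(x\ge0).$$

For $x<0$, replace $(1+x)^{-2}$ by any smooth, positive, nonincreasing continuation. On the triangle of positive prices with $d>0$, put $w=1-x-y$ and $s=(1+x)/w$. The gradient of $1/d$ is $(s^2+2s,\,s^2)$, so $\rho=s/(s+2)$ is not constant.

Since $1/d$ is convex for $x\ge0$, the first-order conditions are sufficient [7]. They read

$$2-c_c=(s+2)w,\qquad \frac{1+c_s}{2-c_c}=\frac{s(s+1)}{(s+2)^2}.$$

The last expression has a positive derivative in $s$. Hence every point of the triangle gives a regular equilibrium, and $s$ increases with each cost. Moreover $\pi_s=1/(s^2+2s)$ and $\pi_c=1/s^2$. By (3), both utilities and the QoS are decreasing functions of $s$ alone, so a common threshold always exists.

The formula for $d$ has a pole at $x=-1$. Theorem 1(iii) therefore needs analyticity beyond the prices that the providers can charge.

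## IV. Price and QoS Settings with a Log-concave Demand

This section measures how badly the rule can fail. Throughout, $d$ is log-concave and the QoS is fixed or tunable, as in Section II-A. All the constructions use the costs (2) and have positive equilibrium prices.

### A. Properties of the Equilibrium

Write $\varphi=-\log d$, and denote the margins by $m_s=x-c_s$ and $m_c=y-c_c$.

**Lemma 4.** *Positive prices with $d>0$ form an equilibrium if and only if*

$$m_s\varphi_x=m_c\varphi_y=1.\tag{8}$$

*There is at most one equilibrium with positive demand.*

**Proof:** When demand is positive, a provider with a nonpositive margin gains by raising its price slightly. We may therefore assume that both margins are positive. Each of $\log\pi_s$ and $\log\pi_c$ then differs from

$$\Phi=\log m_s+\log m_c-\varphi$$

by a term that does not depend on that provider's own price. Since $\Phi$ is smooth and strictly concave, a point maximizes it in each coordinate over nonnegative prices exactly when it is the unique global maximizer. At positive prices, the condition for this is (8). ∎

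We now compare two points $(x,y)$ and $(\hat x,\hat y)$ that satisfy (8), each for its own costs. Hats refer to the second point. Put

$$A=\frac{\hat m_s}{m_s},\quad B=\frac{\hat m_c}{m_c},\quad X=\frac{\hat x-x}{m_s},\quad Y=\frac{\hat y-y}{m_c},\quad \ell=\hat\varphi-\varphi .$$

By (8), $\rho=m_s/m_c$. The definitions then give

$$\frac{\hat\pi_s}{\pi_s}=Ae^{-\ell},\qquad\frac{\hat\pi_c}{\pi_c}=Be^{-\ell},\qquad\frac{\hat\rho}{\rho}=\frac AB,\tag{9}$$

$$\frac{\hat c_s-c_s}{m_s}=X-A+1,\qquad\frac{\hat c_c-c_c}{m_c}=Y-B+1.\tag{10}$$

The convex function $\varphi$ lies above its tangent planes at both points, so

$$X+Y\;\le\;\ell\;\le\;\frac XA+\frac YB.\tag{11}$$

### B. Worst Loss from Following the Rule

**Theorem 2.** *Let $d$ be log-concave, and let the CP make a side payment $p^t>0$. Suppose that the equilibria before and after the payment are interior, and that $\hat\rho+\delta\le1$ at the latter. Then*

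$$\frac{\hat\pi_s}{\pi_s}\ge\frac2e,\qquad\frac{\hat\pi_s\hat\pi_c}{\pi_s\pi_c}\ge\frac4{e^2},\qquad\frac{\hat\pi_c}{\pi_c}\ge\frac1e.$$

*For each $\delta\in[0,1)$, these constants are best possible even among demands with $\sup\rho+\delta<1$. The first two are approached by the same markets.*

**Proof:** Put $T=p^t/m_c$ and $\lambda=(1-\delta)/\rho$. By (9), the hypothesis says that $\lambda\ge A/B$. By (10),

$$X=A-1-\lambda T,\qquad Y=B-1+T.$$

The second inequality in (11) gives

$$\ell\le2-\frac1A-\frac1B-T\Big(\frac\lambda A-\frac1B\Big)\le2-\frac1A-\frac1B .$$

For $u>0$ we have $\log u+1/u\ge1$ and $\log u+2/u\ge1+\log2$. Therefore

$$\log B-\ell\ge-1,\qquad \log A+\log B-2\ell\ge2\log2-2.$$

By (9), these are the third and second bounds. If $A\ge B$, the first bound follows from the second.

Suppose that $A<B$. Comparing the two ends of (11) gives

$$\frac{(A-1)^2}{A}+\frac{(B-1)^2}{B}+T\Big[\lambda\Big(\frac1A-1\Big)+1-\frac1B\Big]\le0.$$

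If $A\le1$, then $\lambda\ge A/B$ makes the bracket at least $1-A/B>0$, which is impossible. Hence $1<A<B$ and $Y>0$. Now (11) gives

$$A\ell\le X+\tfrac AB\,Y<X+Y\le\ell .$$

Thus $\ell<0$ and $Ae^{-\ell}>1$, which completes the first bound.

We next construct the extremal markets. Fix $A>B\ge1$ and $0<\varepsilon<1/2$, and put $\ell_0=2-1/A-1/B$. Choose $T>0$ so large that

$$A+B-2-(A/B-1)T<\ell_0-2.$$

Set

$$\lambda=\frac AB+\frac{A\varepsilon}{T},\qquad m=\frac{\lambda}{1-\delta},\qquad p^r=\lambda T,\qquad p^t=mT.$$

Define two affine functions of the prices,

$$\varphi_1=(x-p^r-1)+\Big(\frac ym-1\Big),\qquad\varphi_2=\frac{x-p^r-1}{A}+\frac{y/m-1}{B}-\varepsilon .$$

Let $\chi$ be smooth and convex, with $\chi(u)=\max\{u,0\}$ for $|u|\ge\varepsilon/2$. Take $d=e^{-\varphi}$, where

$$\varphi=\varphi_1+\chi(\varphi_2-\varphi_1).$$

The function $\varphi$ is convex, and its gradient is a convex combination of $\nabla\varphi_1$ and $\nabla\varphi_2$. Hence $d$ is a log-concave demand, and $\rho\le A/(Bm)<1-\delta$ everywhere.

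Without the payment, the costs are $(p^r,0)$. At the point $(p^r+1,\,m)$ we have $\varphi_1=0$ and $\varphi_2=-\varepsilon$. Thus $\varphi=\varphi_1$ nearby, and (8) holds with margins $(1,m)$.

With the payment, the costs are $(0,mT)$. At the point $(A,\,m(T+B))$ we have $\varphi_2=\ell_0-2\varepsilon$ and $\varphi_1<\ell_0-2$. Thus $\varphi=\varphi_2$ nearby, and (8) holds with margins $(A,Bm)$.

By Lemma 4, these two points are the equilibria. As $\varepsilon\to0$, the ratios of $\pi_s$ and $\pi_c$ tend to $Ae^{-\ell_0}$ and $Be^{-\ell_0}$. For $A=2$ and $B\uparrow2$, both tend to $2/e$. For $B=1$ and $A\to\infty$, the second tends to $1/e$. ∎

By (3), with tunable QoS both providers can lose almost 46% of their utility while the QoS falls by about 26%. In these markets $\sup\rho/\inf\rho=A/B$ tends to 1. Knowing that $\rho$ is nearly constant therefore does not reduce the worst loss.

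### C. Thresholds that Guarantee a Gain

We now look for the smallest safety factor that makes the rule valid. Let

$$\mu=\frac{9+4\sqrt2}{7}\approx2.094,$$

which is the larger root of $7\mu^2-18\mu+7=0$.

**Theorem 3.** *Let $d$ be log-concave, and put $\lambda=(1-\delta)/\rho$ at an interior equilibrium. A small increase in the CP's payment*

- *raises $\pi_s$ if $\lambda\ge4/3$;*
- *raises $\pi_s\pi_c$ if $\lambda\ge\mu$.*

*Conversely, fix $\delta\in[0,1)$ and $\lambda_0>0$. Each of the following occurs for some log-concave demand with $(1-\delta)/\rho$ uniformly as close to $\lambda_0$ as desired. A small payment*

- *lowers both $\pi_s$ and $\pi_c$, if $\lambda_0<4/3$;*
- *lowers $\pi_s\pi_c$, if $\lambda_0<\mu$;*
- *lowers $\pi_c$, for any $\lambda_0$.*

**Proof:** At the equilibrium, define the positive semidefinite matrix

$$L=\begin{pmatrix}m_s^2\varphi_{xx}&m_sm_c\varphi_{xy}\\ m_sm_c\varphi_{xy}&m_c^2\varphi_{yy}\end{pmatrix}.$$

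Let $p^t$ increase at the rate $m_c$, and put $u=(\dot x/m_s,\ \dot y/m_c)$. Differentiating (8) gives

$$(\mathrm{Id}+L)\,u=(-\lambda,1)^{\mathsf T}.$$

Since $\Delta=\det(\mathrm{Id}+L)>0$, the equilibrium does move smoothly. Each provider's own price has no first-order effect on its own $\pi$, so $\dot\pi_s/\pi_s=\lambda-u_2$ and $\dot\pi_c/\pi_c=-1-u_1$. Put

$$E=\Delta-L_{12}=1+\det L+L_{11}-L_{12}+L_{22}.$$

Solving for $u$ gives

$$\Delta\frac{\dot\pi_s}{\pi_s}=\lambda E-(1+L_{11}),\qquad\Delta\frac{\dot\pi_c}{\pi_c}=\lambda(1+L_{22})-E.\tag{12}$$

We have

$$E-\tfrac34(1+L_{11})=\tfrac14+\det L+\big(\tfrac14L_{11}-L_{12}+L_{22}\big)>0,$$

because the bracket is the quadratic form of $L$ at $(\tfrac12,-1)$. This proves the first claim and shows that $E>0$.

The sum of the two expressions in (12) increases with $\lambda$. At $\lambda=\mu$ it equals

$$(\mu-1)(2+\det L)+\operatorname{tr}(ML),\qquad M=\begin{pmatrix}\mu-2&-\frac{\mu-1}2\\[2pt]-\frac{\mu-1}2&2\mu-1\end{pmatrix}.$$

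The diagonal of $M$ is positive and $4\det M=7\mu^2-18\mu+7=0$. Hence $M$ is positive semidefinite and $\operatorname{tr}(ML)\ge0$. This proves the second claim.

For the converse, put $\rho_0=(1-\delta)/\lambda_0$ and $z=(x-p^r-1,\ \rho_0y-1)$. For a vector $v\in\mathbb R^2$ and numbers $N,\varepsilon>0$, take

$$\varphi=z_1+z_2+\psi(v\cdot z),\qquad\psi(t)=\varepsilon\sqrt{t^2+\varepsilon^2/N^2}.$$

The function $\psi$ is convex, with $|\psi'|<\varepsilon$, $\psi'(0)=0$ and $\psi''(0)=N$. For small $\varepsilon$, the function $e^{-\varphi}$ is therefore a log-concave demand, and $\rho\to\rho_0$ uniformly as $\varepsilon\to0$. The neutral equilibrium is at $z=0$, where $\lambda=\lambda_0$ and $L=Nvv^{\mathsf T}$.

Let $Q=v_1^2-v_1v_2+v_2^2$. The two expressions in (12) are affine in $N$, with slopes

$$\lambda_0Q-v_1^2\qquad\text{and}\qquad\lambda_0v_2^2-Q.$$

For $v=(2,1)$ the slopes are $3\lambda_0-4$ and $\lambda_0-3$, both negative if $\lambda_0<4/3$. For $v=(\mu-1,\,2\mu-4)$, which spans the kernel of $M$, their sum is $(\lambda_0-\mu)(Q+v_2^2)$, which is negative if $\lambda_0<\mu$. For $v=(1,0)$ the second slope is $-1$. Taking $N$ large proves the three claims. ∎

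Thus the CP has a safe threshold with tunable QoS and none with fixed QoS. With tunable QoS, the ISP spends part of its gain on quality, and the CP shares the resulting demand.

### D. Conflict for a Given Demand

Theorems 2 and 3 use specially built demands. The next lower bound holds for every log-concave demand. Define the *spread*

$$R=\sup\rho/\inf\rho\in[1,\infty],$$

where the extrema are over all real prices with $d>0$. A *recalibration* of $d$ is a demand $d(x+x_0,\ \sigma y+y_0)$ with $\sigma>0$. It has the same spread. For (1), recalibrating amounts to choosing other values of $D_0$ and $\rho$.

**Theorem 4.** *Let $d$ be log-concave, let the QoS be fixed or tunable, and let $a,b>1$.*

*(i) If $ab<R$, there are a recalibration and a bandwidth price $p^r>0$ for which the untaxed payment $p^t=p^r$ multiplies $U_{isp}$ by $a$ and divides $U_{cp}$ by $b$. Both equilibria are interior.*

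*(ii) If $ab>R$, no side payment has this effect between interior equilibria of any recalibration.*

**Proof:** At an interior equilibrium, $U_{isp}/U_{cp}$ equals $\rho$ with fixed QoS and $\rho/2$ with tunable QoS. This proves (ii). By (3), part (i) for tunable QoS follows from part (i) for fixed QoS applied to the pair $(\sqrt a,\,b\sqrt a)$. We therefore take the QoS to be fixed.

*Step 1: finding two points.* Let $G=1/d$, a continuous function from $\mathbb R^2$ to $(0,\infty]$. We claim that every positive vector $g$ with $\inf\rho<g_2/g_1<\sup\rho$ is a gradient of $G$.

Choose two gradients $n_1,n_2$ of $\varphi$ whose slopes lie strictly on either side of $g_2/g_1$. They are linearly independent, and $g=t_1n_1+t_2n_2$ with $t_1,t_2>0$. By convexity of $\varphi$, there is an $\eta>0$ such that, for all $p\in\mathbb R^2$,

$$G(p)-g\cdot p\;\ge\;\sum_{j=1}^2\big(\eta\,e^{n_j\cdot p}-t_j\,n_j\cdot p\big).$$

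The right side tends to infinity with $|p|$. Hence the left side attains its minimum at a point where $d>0$, and there $\nabla G=g$.

Since $ab<R$, we can choose $\rho_0$ so that $\rho_0$ and $ab\rho_0$ both lie in $(\inf\rho,\sup\rho)$. Take two points at which $\nabla G$ equals $(1,\rho_0)$ and $(1/a,\,b\rho_0)$, and define their costs by (8). As $\pi_s=1/G_x$ and $\pi_c=1/G_y$, we obtain $\hat\pi_s=a\pi_s$ and $\hat\pi_c=\pi_c/b$.

*Step 2: the costs move in opposite directions.* By (9), $B<e^\ell<A$. Eliminating $Y$ from (11) gives

$$(1-B/A)\,X\le(1-B)\,\ell .$$

If $B\ge1$, then $\ell>0$, so $X\le0<A-1$. If $B<1$, we use $\ell<\log A\le A-1$ to get

$$(1-B/A)\,X<(1-B)(A-1)\le(1-B/A)(A-1),$$

where the last two expressions differ by $B(A-1)^2/A$. In both cases $X<A-1$, so $\hat c_s<c_s$ by (10). Exchanging the two providers and the two points gives $c_c<\hat c_c$.

*Step 3: recalibrating.* Put $p^r=c_s-\hat c_s$ and $\sigma=(\hat c_c-c_c)/p^r$, both positive. Consider the demand $d(x+\hat c_s,\ \sigma y+c_c)$. This change of variables sends the neutral costs $(p^r,0)$ to $(c_s,c_c)$. It sends the costs $(0,p^r)$ after the payment to $(\hat c_s,\hat c_c)$. It preserves (8) and $\pi_s$, and it divides $\pi_c$ by $\sigma$ at both points. The new prices exceed the new costs, which are nonnegative, so both points are interior equilibria by Lemma 4. ∎

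The payment in Theorem 4 is the one in which the CP reimburses the ISP's unit cost of bandwidth. By the theorem, the interests of the two providers can be opposed over it unless $R=1$.

## V. Evaluation

Table I collects the optimal constants of Theorems 2 and 3, translated through (3).

**Table I.** Log-concave demand, interior equilibria.

| Quantity | Worst fraction kept when $\rho+\delta\le1$ | Least $\kappa$ for which $\kappa\rho+\delta\le1$ ensures a marginal gain |
|---|---|---|
| $U_{isp}$, fixed QoS | $2/e\approx0.736$ | $4/3$ |
| $U_{cp}$, fixed QoS | $1/e\approx0.368$ | none |
| $q$, tunable QoS | $2/e\approx0.736$ | $4/3$ |
| $U_{isp}$, tunable QoS | $4/e^2\approx0.541$ | $4/3$ |
| $U_{cp}$, tunable QoS | $4/e^2\approx0.541$ | $(9+4\sqrt2)/7$ |

**Both providers lose:** Much of the worst loss already appears with moderate parameters. Let $\delta=0$, $p^r=12$ and

$$d=\min\big\{e^{\,14-x-0.9y},\ e^{\,(14.12-x-0.99y)/2}\big\},$$

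with the kink smoothed in a thin strip as in the proof of Theorem 2. Then $0.9\le\rho\le0.99$ at all prices, so the rule predicts a gain for everyone. Lemma 4 gives the following equilibria.

| $p^t$ | $x$ | $y$ | $d$ | $\pi_s$ | $\pi_c$ |
|---|---|---|---|---|---|
| 0 | 13 | 1.111 | 1 | 1 | 1.111 |
| 12 | 2 | 14.020 | 0.415 | 0.830 | 0.838 |

With tunable QoS, the payment lowers the QoS by 17%, the ISP's utility by 31% and the CP's utility by 37%.

**The providers disagree:** Take fixed QoS, $\delta=0$, $p^r=1$ and $d=\max\{0,2-x\}\max\{0,2-y\}$, a product demand of the type used in [4]. The neutral equilibrium is $(3/2,1)$. There $\rho=1/2$, a value at which both providers gain in [1]. The payment $p^t=1$ moves the equilibrium to $(1,3/2)$, which doubles the ISP's utility and halves the CP's.

## VI. Related Work

The game, the relative price sensitivity and the win-win rule are due to Altman, Legout and Xu [1]. When a single ISP and a single CP face a demand that is linear in $x+y$, an untaxed payment does not affect interior equilibrium utilities [8], [9]. Kesidis extends this neutrality to convex and concave functions of $x+y$ [2], [3]. He also studies the ISP's gain when the two providers face different demands [2]. With competing providers, a payment can hurt its recipient [8], [10]. Our examples have one provider of each type and a single demand.

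The same game appears in the study of interchange fees. Schmalensee [4] analyzes a product demand, so the existence of conflict for some demands is not new. Gans and King [11] give general conditions for a fee to be neutral. Rochet and Tirole [12] call a market one-sided when its volume depends only on the sum of the two prices. Theorem 1(i) is a weighted form of this familiar neutrality. Parts (ii) and (iii) are converses that assume only agreement of equilibrium outcomes, at a break-even rate that may vary from one equilibrium to another.

Several of our tools are borrowed. Convexity of reciprocal demand was used by Caplin and Nalebuff [7] to prove existence of price equilibria. The function $\Phi$ in Lemma 4 is an ordinal potential in the sense of Monderer and Shapley [13]. Formula (12) is a pass-through calculation of the kind developed in [14], [15]. Harks and von Falkenhausen [16] give worst-case bounds on the size of a comparative-statics paradox in a different model, the multimarket Cournot game.

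## VII. Conclusion and Future Work

We have studied the limits of the win-win rule at interior equilibria. Among demands that are defined at all real prices and analytic where positive, a common threshold survives on an open set of equilibria only if the relative price sensitivity is constant. For log-concave demands with fixed or multiplicative QoS, we found the exact worst loss from following the rule, the smallest safety factors, and the largest conflict over the recalibrations of each demand.

The constants of Section IV are not proved for a QoS that enters additively, as it does in (1), although Theorem 1 covers that case. We have also left aside equilibria in which a price is zero, and markets with several CPs. Finding the sharp constants in these settings remains open.

## References

[1] E. Altman, A. Legout and Y. Xu, "Network non-neutrality debate: An economic analysis," arXiv:1012.5862, 2010; *Proc. IFIP Networking*, 2011.

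[2] G. Kesidis, "Side-payment profitability under convex demand-response modeling congestion-sensitive applications," *Proc. IEEE ICC*, 2012; arXiv:1110.1779.

[3] G. Kesidis, "Variation of 'The effect of caching on a model of content and access provider revenues in information-centric networks'," arXiv:1304.1942, 2013.

[4] R. Schmalensee, "Payment systems and interchange fees," *Journal of Industrial Economics*, vol. 50, 2002.

[5] P. Hartman and L. Nirenberg, "On spherical image maps whose Jacobians do not change sign," *American Journal of Mathematics*, vol. 81, 1959.

[6] M. P. do Carmo, *Differential Geometry of Curves and Surfaces*, Prentice-Hall, 1976.

[7] A. Caplin and B. Nalebuff, "Aggregation and imperfect competition: On the existence of equilibrium," *Econometrica*, vol. 59, 1991.

[8] E. Altman, P. Bernhard, S. Caron, G. Kesidis, J. Rojas-Mora and S. Wong, "A study of non-neutral networks with usage-based prices," arXiv:1006.3894, 2010.

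[9] E. Altman, M. K. Hanawal and R. Sundaresan, "Regulation of off-network pricing in a nonneutral network," arXiv:1204.4647, 2012.

[10] E. Altman, S. Caron and G. Kesidis, "Application neutrality and a paradox of side payments," arXiv:1008.2267, 2010.

[11] J. S. Gans and S. P. King, "The neutrality of interchange fees in payment systems," *Topics in Economic Analysis & Policy*, vol. 3, 2003.

[12] J.-C. Rochet and J. Tirole, "Two-sided markets: A progress report," *RAND Journal of Economics*, vol. 37, 2006.

[13] D. Monderer and L. S. Shapley, "Potential games," *Games and Economic Behavior*, vol. 14, 1996.

[14] E. G. Weyl and M. Fabinger, "Pass-through as an economic tool: Principles of incidence under imperfect competition," *Journal of Political Economy*, vol. 121, 2013.

[15] P. S. Koh, "Demand curvature and pass-through in multiproduct oligopoly," arXiv:2604.21423, 2026.

[16] T. Harks and P. von Falkenhausen, "Robust quantitative comparative statics for a multimarket paradox," arXiv:1307.5617, 2013.
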